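# Detecting Colluding EVs in V2G Systems: Group Testing When Deviations Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-grid (V2G) chargers move power in both directions, so two malicious electric vehicles (EVs) can deviate in opposite directions and leave an aggregate reading normal. We ask how many extra group tests such collusion costs, for $n$ drivers of whom at most $d$ are malicious. If the deviations are arbitrary real numbers fixed in advance, a deterministic algorithm loses only $O(1)$ tests per malicious driver, with or without distributional advice. If the coalition can change its deviations between tests, a randomized algorithm still needs only $d\log(n/d)+O(d)$ expected tests. In contrast, every deterministic algorithm then needs at least $1.003\,d\log(n/d)$ tests, provided $d\to\infty$ and $\log(n/d)\gg\log\log d$. Against such coalitions, randomness is therefore necessary to attain the counting bound.

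## 1 Introduction

Monitoring every charger in a V2G system is expensive. Wu, Wang and Li [1] propose connecting a chosen pool of EVs and comparing its total power with the nominal value at a single sensor. They model the outcome as the OR of the drivers' states. Their deterministic algorithm, GTUA, selects pools using untrusted machine-learned (ML) advice.

The sensor, however, measures a sum. The OR model is accurate when all deviations have the same sign, and bidirectional charging removes that guarantee. A lone malicious driver cannot hide in a pool, but two can cover for each other. This paper studies the cost of that ability.

### 1.1 Previous Work

In the OR model, generalized binary splitting [2] is within $O(d)$ tests of the counting bound, and known priors give bounds in terms of entropy [3, 4]. These methods, like GTUA, clear every member of a negative pool.

Cancellation also arises in one-bit compressed sensing, where exact non-adaptive support recovery needs a number of measurements nearly quadratic in $d$ [5]. The approximate recovery designs of Mazumdar and Pal [6] yield an adaptive $O(d\log(n/d))$ bound in our setting, with a large constant (Section 4.2).

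Damaschke [7] studied randomized search for mutually obscuring defectives. Isolating a defective at random and then identifying it is a known route to the optimal leading term; see also [8]. Our randomized algorithm follows that route, adding advice, adversarial outcomes and an additive $O(d)$ guarantee.

Lower bounds for selective and locally thin families [9, 10] show that a coalition can keep $\Omega(d\log(n/d))$ tests negative. Their constants are below one, so they do not exceed the counting bound.

### 1.2 Contributions

(1) We give a deterministic algorithm for which fixed deviations cost $O(1)$ extra tests per malicious driver, on every instance (Theorem 1). (2) We give a randomized algorithm for changing deviations (Theorem 2). (3) Both are $O(d)$-consistent and have asymptotically optimal worst-case cost (Corollary 1). (4) Our main result is that no deterministic algorithm attains the counting bound against changing deviations (Theorem 3). It follows from a new extremal bound on sets that meet no pool exactly once (Theorem 4).

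## 2 Problem Formulation

Logarithms are base 2. We assume $1\le d=o(n)$ and write $L=\log(n/d)$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

**Colluding EV Detection Model.** An unknown set $K\subseteq[n]$ of drivers is malicious. During a test, each $i\in K$ has a real deviation $\delta_i\ne0$, and honest drivers have deviation zero. A pool $S$ is *positive* if $\sum_{i\in S}\delta_i\neq0$ and *negative* otherwise.

- A **committed** coalition uses the same deviations in every test.
- A **live** coalition chooses them after seeing the pool. The outcome is then negative if $|S\cap K|=0$, positive if $|S\cap K|=1$, and chosen by the coalition otherwise.

The coalition knows the algorithm, but not its future random choices.

### 2.1 Untrusted ML Predictions

In the probabilistic setting of [1], driver $i$ is malicious independently with probability $p_i$, and $H(\mathbf X)$ is the entropy of the state vector. The algorithm receives advice $\widetilde{\mathbf p}$, with $\sum_i\widetilde p_i=\sum_ip_i=d$. The prediction error, in bits, is
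$$\varepsilon=\sum_i p_i\log(p_i/\widetilde p_i).$$

### 2.2 Performance Benchmarks

An algorithm accuses drivers as it runs and must never accuse an honest one.

**Definition 1 (Catch time).** The catch time $\tau(K)$ is the number of tests performed until all of $K$ has been accused.

Halting time is unsuitable when $|K|$ is unrestricted, because any $n-1$ negative tests are consistent with a nonzero deviation vector. If $|K|\le d$ is promised, a worst-case bound on $\tau$ is also a halting rule, and the two worst-case measures agree.

**Definition 2 (Consistency and robustness).** The regret is $\mathbb E[\tau]-H(\mathbf X)$. An algorithm is $\gamma$-consistent if its regret is at most $\gamma$ when $\varepsilon=0$. It is $\beta$-robust if its regret is always at most $\beta$.

Unlike the $\kappa$-regret of [1], this allows no multiplicative factor on the benchmark.

## 3 Detecting Colluding Users Efficiently

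### 3.1 Warm-Up: Why Not Trust a Negative Pool?

Two drivers with deviations $+1$ and $-1$ in the first pool of GTUA are both cleared. More generally, a negative pool of two or more drivers does not by itself clear anyone.

Against a committed coalition, however, it does impose a linear equation on the deviations. A coalition of size $k$ can satisfy at most $k-1$ independent equations. We treat these equations like a budget of lies in Berlekamp's weighting argument [11].

### 3.2 Our Solution: Tracking the Freedom to Cancel

The input is a positive weight $w(M)$ for each nonempty $M\subseteq[n]$, with total at most one. The algorithm maintains the accused set $J$ and a density $\rho$. Each candidate $M\supsetneq J$ has a weight $W(M)$ and a subspace $V_M\subseteq\mathbb R^{M\setminus J}$ of possible deviations.

Put $u_M=\rho|M\setminus J|$. A pool $S\subseteq[n]\setminus J$ is *blind* to $M$ if $\sum_{i\in S\cap M}v_i=0$ for all $v\in V_M$. Define a multiplier $a_M(S)$ as follows.

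| Case | $S$ blind to $M$ | Otherwise |
|---|---|---|
| $\rho<1/2$, $u_M<128$ | $1/2$ | $1/2$ |
| $\rho<1/2$, $u_M\ge128$ | $4$ | $1/4$ |
| $\rho=1/2$, $\dim V_M\ge2$ | $2$ | $1/2$ |
| $\rho=1/2$, $\dim V_M=1$ | $2$ | $0$ |

**Algorithm 1: Group Testing with Cancellation (GTC).**

1. Set $J=\emptyset$, $\rho=1/2$, $W=w$ and $V_M=\mathbb R^M$.
2. Discard $M$ if $M=J$ or if every vector of $V_M$ has a zero coordinate. Stop if no candidate remains.
3. Test the first pool $S\subseteq[n]\setminus J$, in a fixed order, that satisfies
$$\sum_MW(M)a_M(S)\le1,\qquad \sum_MW(M)\frac{|M\cap S|}{2u_M}\le1.\tag{1}$$
4. If $S$ is negative, multiply each $W(M)$ by $a_M(S)$. Impose $\sum_{i\in S\cap M}v_i=0$ on $V_M$, set $\rho\leftarrow\min\{2\rho,1/2\}$, and go to Step 2.
5. If $S$ is positive, put $\pi(i)=\sum_{M\ni i}W(M)/(2u_M)$ for $i\in S$. Give the drivers with $\pi(i)>0$ a prefix code with lengths $\lceil\log(1/\pi(i))\rceil$. Descend its tree by testing the left subtree, moving left if positive and right otherwise. Accuse the driver $i$ reached.
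6. Discard candidates not containing $i$. For the others, divide $W(M)$ by $2u_M\pi(i)$ and delete coordinate $i$ from $V_M$. Then add $i$ to $J$, set $\rho=1/(2|J|+2)$, and go to Step 2.

GTC takes exponential computation time. For live coalitions we use an efficient randomized procedure, RGTC, given in Appendix A.

## 4 Theoretical Results

### 4.1 Catch Time and Regret Analysis

**Theorem 1 (Committed coalitions).** For every nonempty $K$ and all fixed deviations, GTC satisfies
$$\tau(K)\le\log\frac1{w(K)}+38|K|.$$

Taking $w(K)=2^{-|K|}/\binom n{|K|}$ gives $\tau(K)\le\log\binom n{|K|}+39|K|$ without knowledge of $|K|$.

More generally, consider any deterministic algorithm for the OR model, with finite catch times $\tau_0$. Its transcripts up to the catch time are prefix-free among sets of a given size. By Kraft's inequality, $w(K)=2^{-\tau_0(K)-|K|}$ has total at most one. Hence *every* such algorithm can be replaced by one that withstands committed coalitions and has $\tau(K)\le\tau_0(K)+39|K|$ for all $K$.

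**Theorem 2 (Live coalitions).** Let $q\in(0,1]^n$ satisfy $\sum_iq_i\le d$. Against every live coalition $K$, RGTC satisfies
$$\mathbb E[\tau(K)]\le\sum_{i\in K}\log\frac1{q_i}+O(d+|K|).$$

**Corollary 1.** GTC against committed coalitions, and RGTC against live coalitions, achieve
$$\mathbb E[\tau]\le\min\{H(\mathbf X)+\varepsilon,\ dL\}+O(d).$$
In particular, both are $O(d)$-consistent and $(dL+O(d))$-robust.

*Proof.* Use the standard mixture $q_i=(\widetilde p_i+d/n)/2$, and let $w(K)=e^{-d}\prod_{i\in K}q_i$. The total weight is at most $e^{-d}\prod_i(1+q_i)\le1$. Both theorems give $\mathbb E[\tau]\le\sum_ip_i\log(1/q_i)+O(d)$. Now use $q_i\ge\widetilde p_i/2$ or $q_i\ge d/(2n)$. ∎

### 4.2 A Fundamental Limit for Deterministic Detection

With $q_i=d/n$, Theorem 2 catches every live coalition of size at most $d$ in $dL+O(d)$ expected tests. We show that determinism precludes this whenever
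$$d\to\infty,\qquad L/\log\log d\to\infty.\tag{2}$$
This regime includes $d=n^\alpha$ for every $0<\alpha<1$.

**Theorem 3.** Under (2), for large $n$, every deterministic algorithm has catch time at least $1.003\,dL$ against some live coalition of size at most $d$. This holds even if the coalition simply cancels whenever it can.

Call $K$ *hidden* from pools $S_1,\dots,S_T$ if $|K\cap S_t|\ne1$ for all $t$.

**Theorem 4.** Under (2), any $T=\lfloor dL/48\rfloor$ pools leave at least $2^{dL-0.853T-o(dL)}$ hidden sets of size at most $d$.

Counting only sets that meet every pool evenly can lose a full bit per pool, which merely recovers the counting bound. Theorem 4 lowers that loss to a constant below one.

The order $dL$ in Theorem 3 is correct. For $\ell=\lceil d/2\rceil$, Lemma 8 of [6] provides $O(dL)$ pools with the following property. For any disjoint $A,B$ of sizes $\ell,d$, some driver of $A$ shares fewer than half of its pools with the rest of $A\cup B$. The drivers with more than half of their pools positive therefore include all but at most $\ell-1$ members of $K$, and at most $\ell-1$ honest drivers. Testing them singly and repeating with $d$ halved takes $O(dL)$ tests.

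## 5 Conclusion

Prearranged cancellation costs only a constant number of tests per malicious driver. Live cancellation is equally cheap for a randomized operator, but raises the leading constant for every deterministic one. We have not optimized the constant $1.003$, and its true value remains open. So do an efficient version of GTC and an extension to sensors with a nonzero tolerance.

## Appendix A: The Randomized Testing Procedure

Call a binary string *stale* if it has the form $z'1^{|z'|+4}$. Reaching a stale string suggests that the search has been led into an honest pool.

**Procedure Trial($\rho$).**

1. Sample each unaccused driver independently with probability $\rho$.
2. Give each sampled driver $i$ an independent uniform infinite bit string. Its *word* is the prefix of length $\ell_i=\lceil\log(\max\{1,\rho d\}/q_i)\rceil+2$. Later bits are used only in the analysis.
3. Retain $i$ if no other sampled driver's word is a prefix of its word.
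4. Starting with the empty string $z$, repeat the following.
   - If $z$ is a retained word, test its owner alone, accuse the owner if positive, and end the trial.
   - Otherwise, if $z$ is stale, end the trial.
   - Otherwise, test the retained drivers whose words begin with $z0$. Append $0$ to $z$ if positive and $1$ if negative.

**RGTC** runs epochs $g=1,2,\dots$. Epoch $g$ has stages $a=g,g-1,\dots,1$, and stage $a$ runs Trial($2^{-a}$) a total of $100\cdot2^a$ times. This is the sawtooth schedule from contention resolution [12].

## Appendix B: Useful Lemmas

**Lemma 1.** Let the subspace $V\subseteq\mathbb R^m$ contain a vector with no zero coordinate. Let $S$ include each coordinate independently with probability $\rho\le1/2$. Then $\Pr(\mathbf 1_S\perp V)\le(2\rho m)^{-1/2}$. If $\rho=1/2$, this probability is also at most $2^{-\dim V}$.

*Proof.* Generate $S$ as a uniform subset of a random set of density $2\rho$ and size $N$. By Erdős [13], a uniform subset of $N$ nonzero reals sums to zero with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le(N+1)^{-1/2}$. The first claim follows from Jensen's inequality and $\mathbb E[1/(N+1)]\le1/(2\rho m)$.

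A vector of $V^\perp$ is determined by a suitable set of $m-\dim V$ coordinates. This gives the second claim, as in [14]. ∎

For the remaining lemmas, assume (2), fix $T=\lfloor dL/48\rfloor$ pools, and put $\bar d=d/2-d^{2/3}$. Write $X\gtrsim Y$ for $X\ge2^{-o(dL)}Y$, uniformly over the pools. This notation absorbs factors $(\log d)^{O(d)}$ and $T^{O(1)}$.

**Lemma 2 (Balancing).** There are $\mu_x\ge0$ with $\sum_x\mu_x=\bar d$ and $\max_x\mu_x\le2^{-L+o(L)}$ such that
$$\lambda_t=\mu(S_t),\qquad v(x)=\sum_{t:\,x\in S_t}\frac1{1+\lambda_t}$$
satisfy $\sum_x\mu_x\,(v(x)-T/\bar d)_+=o(T)$.

*Proof.* The function $F(\mu)=\sum_t\ln(1+\mu(S_t))$ is concave and increasing, with gradient $v=v_\mu$.

Start with all coordinates equal to $\bar d/n$. While zeroing some coordinate lowers $F$ by more than $2T\ln(1+\bar d)/n$, zero it. Since $0\le F\le T\ln(1+\bar d)$, the final vector $\mu^0$ has a support $U$ of size at least $n/2$. Concavity gives $v_{\mu^0}(x)\le2T\ln(1+\bar d)/\bar d$ on $U$.

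For $R\ge2$, let $G(R)$ be the maximum of $F$ over nonnegative vectors supported on $U$, with total $\bar d$ and entries at most $R\bar d/n$. The uniform vector on $U$ shows that $G(2)\ge F(\mu^0)$. For any feasible $\mu$, Jensen's inequality gives
$$F(\mu)-F(\mu^0)\le T\ln\Big(1+\frac1T\sum_x\mu_xv_{\mu^0}(x)\Big)=O(T\log\log d).$$
Let $I=\lceil\sqrt{L\log\log d}\,\rceil=o(L)$. Some $R\in\{4,8,\dots,2^{I+1}\}$ then has $G(R)-G(R/2)=o(T)$. Let $\mu$ and $\mu'$ attain $G(R)$ and $G(R/2)$.

The optimality conditions provide $\alpha$ such that, on $U$, $v(x)>\alpha$ forces $\mu_x=R\bar d/n$ and $v(x)<\alpha$ forces $\mu_x=0$. Thus $\alpha\bar d\le\sum_x\mu_xv(x)\le T$. By concavity,
$$G(R)-G(R/2)\ge\sum_{x\in U}(v(x)-\alpha)(\mu_x-\mu'_x)\ge\frac12\sum_x\mu_x(v(x)-\alpha)_+.$$
Since $\alpha\le T/\bar d$, the lemma follows. ∎

For $\lambda\ge0$, let $b=b(\lambda)=\lceil(1+\lambda)/4\rceil$ and define
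$$c_\lambda(z)=\begin{cases}\log(3/2)&z\le b,\ z\text{ even},\\ \log3&z\le b,\ z\text{ odd},\\0&z>b,\end{cases}\qquad g_\lambda(z)=\mathbf 1[z<b]\log(1+2^{-6/\lambda}),$$
with $g_0=0$.

**Lemma 3.** If $Z$ is Poisson with mean $\lambda$, then $\mathbb E[c_\lambda(Z)+2g_\lambda(Z)]<0.852$.

*Proof.* Suppose $b=1$. The function $\lambda^{-3}2^{-6/\lambda}$ is largest at $\lambda=2\ln2$, so $2\log(1+2^{-6/\lambda})\le0.054\lambda^3$. The expectation is therefore at most
$$e^{-\lambda}(0.585+1.585\lambda+0.054\lambda^3).$$
The derivative of this expression has the sign of the decreasing cubic $1-1.585\lambda+0.162\lambda^2-0.054\lambda^3$, whose root lies in $(0.666,0.667)$. The maximum is at most $1.65823\,e^{-0.666}<0.852$.

If $b=2$, then $\lambda>3$. The expectation is at most $e^{-\lambda}[0.585(1+\lambda^2/2)+1.585\lambda+2(1+\lambda)]$. This decreases for $\lambda\ge3$ and is below $0.8$ at $3$.

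If $b\ge3$, then $\lambda>4b-5$. Since $\Pr(Z\le a)\le2^ae^{-\lambda/2}$, the expectation is at most $(1+\log3)2^be^{-(4b-5)/2}<0.63$. ∎

A family, with repetitions allowed, is *$\theta$-spread* if each set $Z$ lies in at most a $\theta^{-|Z|}$ fraction of its members. We use the spread lemma ([15]; [16, Theorem 1.6]) in the following form. There is an absolute constant $C_0$ such that, for large $d$, every $(C_0\log d)$-spread family of nonempty sets of size at most $d$ has two disjoint members. Put $\theta=3C_0\log d$.

**Lemma 4.** A $\theta$-spread family $\mathcal F$ of sets of a common size at most $d$ has $\gtrsim|\mathcal F|^2$ ordered disjoint pairs.

*Proof.* The case of size zero is trivial. Otherwise draw $s=\lceil\theta^{2d}\rceil$ members independently. Given one draw and a nonempty subset $Z$ of it, the number of other draws containing $Z$ is dominated by a binomial variable of mean $\nu=s\theta^{-|Z|}\ge\theta^d$. It exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

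A union bound over $s2^d$ choices shows that the sample is $(\theta/3)$-spread with probability at least $1/2$. In that case it contains a disjoint pair. Two independent members are therefore disjoint with probability at least $s^{-2}\gtrsim1$. ∎

**Lemma 5.** Let $E\subseteq[T]$ and $j\le d/2$. Let $Y$ be the multiset of $j$ independent draws from $\mu/\bar d$, with $\mu$ from Lemma 2. Let $H_0$ be the entropy of the parities of $Y$ in the pools indexed by $E$. Then $\gtrsim2^{2jL-2H_0}$ sets of size at most $2j$ meet all these pools evenly.

*Proof.* We have $H(Y)\ge j\log(\bar d/\max_x\mu_x)-\log j!\ge jL-o(dL)$. Let $Y'$ be a conditionally independent copy of $Y$ given the parities, so that $H(Y,Y')=2H(Y)-H_0$. The set $Z$ of elements with odd multiplicity in $Y+Y'$ meets all the pools in question evenly. Write $|Z|=2j-2i$.

There are at most $(2n)^m/m!\le2^{mL+O(d)}$ multisets of size $m\le d$. Moreover, $Z$ and a multiset of size $i$ determine $(Y,Y')$ up to $2^d$ choices. Hence
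$$H(Y,Y')\le H(Z)+L\,\mathbb E i+O(d),\qquad H(Z)\le L(2j-2\mathbb Ei)+O(d).$$
Adding twice the first inequality to the second gives
$$H(Z)\ge2H(Y,Y')-2jL-O(d)\ge2jL-2H_0-o(dL).\qquad∎$$

## Appendix C: Proof of Theorem 1

**The algorithm is well defined.** Suppose $\sum_MW(M)\le1$, and draw $S$ with density $\rho$.

If $\rho<1/2$, then $\mathbb E[a_M(S)]\le1/2$. For $u_M\ge128$ this holds because Lemma 1 bounds the probability of blindness by $1/16$. Also $\mathbb E|M\cap S|/(2u_M)=1/2$. The two sums in (1) thus have expected total at most one, so some pool satisfies both inequalities.

If $\rho=1/2$, the second inequality always holds, and Lemma 1 gives $\mathbb E[a_M(S)]\le1$.

By (1), $\sum_i\pi(i)\le1$, so the prefix code exists. Steps 4 and 6 preserve $\sum_MW(M)\le1$.

While $J\ne K$, the true deviations on $K\setminus J$ lie in $V_K$. If $\dim V_K=1$, they span it, so every negative pool is blind to $K$. Thus $K$ keeps positive weight, and every member of $K\cap S$ receives a codeword. The descent preserves a nonzero total deviation and so ends at a member of $K$.

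**Counting tests.** Let $k=|K|$, and let $\Phi$ be $\log W(K)$ minus the number of tests so far. Round $j$ is the period with $|J|=j$. Suppose it has $s$ negative tests in Step 3 with $\rho<1/2$. At its positive test, $u_K\le2^{s-1}(k-j)/(j+1)$. That test and Steps 5–6 change $\Phi$ by at least
$$-3-\log u_K\ \ge\ -2-s-\log\frac{k-j}{j+1}.$$
The last logarithms sum to zero over $j=0,\dots,k-1$.

Charge the loss $s$ to those $s$ negative tests, one unit each. Including this charge, the negative tests in Step 3 fall into three types.

- A test with $\rho<1/2$ and $u_K<128$ loses $3$. Round $j$ has at most $9+\log(k/(k-j))$ such tests, so there are at most $(9+\log e)k$ in total.
- Any other test that is blind to $K$ loses nothing.
- Any remaining test loses at most $4$ and lowers $\dim V_K$. This dimension never increases, so there are fewer than $k$ such tests.

The total loss is at most $(2+4+3(9+\log e))k<38k$. After the last accusation and update, $W(K)\le1$. Hence $-\tau(K)\ge\Phi\ge\log w(K)-38k$. ∎

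## Appendix D: Proof of Theorem 2

Every accusation follows a positive individual test, so it is correct. Let $k=|K|$. All estimates for a trial are conditional on the preceding trials.

**Cost of a trial.** Consider the strings of the sampled malicious drivers. Let $h$ be the least length at which their prefixes are pairwise distinct. Let $B$ be the greatest length of a stale prefix of any of them, or zero if there is none. Union bounds give
$$\Pr(h>a)\le(\rho k)^22^{-a},\qquad\Pr(B\ge2a+4)\le\rho k\,2^{-a-3}.$$

Once $|z|=h$, at most one retained malicious word extends $z$. If none does, all further outcomes are negative and the trial uses at most $2h+5$ tests. If one does, the search follows that word until it catches the owner or reaches a stale prefix.

A trial that catches $i$ costs $\ell_i+1$. Apart from a charge of $\log(1/q_i)$ to the driver caught, every trial therefore costs at most $\log_+(\rho d)+2h+B+5$. This overhead has mean $O(1+\log_+(\rho(k+d)))$. Summing over stages, epoch $g$ has expected overhead
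$$O\Big(2^g\Big(1+\log_+\frac{k+d}{2^g}\Big)\Big).\tag{3}$$

**Progress.** Suppose $m$ malicious drivers remain and exactly one is sampled. It fails to be retained with probability at most $\sum_j\rho2^{-\ell_j}\le1/4$. Its string has a stale prefix with probability at most $1/8$. Otherwise it is caught. So, for $\rho=2^{-a}$ and $2^{a-2}<m\le2^{a-1}$, a trial succeeds with probability at least $\frac58m\rho(1-m\rho)>1/9$.

By a Chernoff bound, a stage that begins with $m\le2^{a-1}$ ends with $m>2^{a-2}$ with probability at most $e^{-2^a}$. Since $\sum_{a\ge1}e^{-2^a}<1/4$, each epoch with $2^{g-1}\ge k$ catches everyone remaining with probability at least $3/4$.

Let $g_0=\lceil\log(k+d)\rceil+1$. The bounds (3) for $g\le g_0$ sum to $O(k+d)$. Epoch $g_0+i$ is needed with probability at most $4^{-i}$, so later epochs also contribute $O(k+d)$. ∎

## Appendix E: Proofs of Theorems 3 and 4

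**Proof of Theorem 4.** We pair sets of size about $d/2$, as in the parity argument for locally thin families [10]. We save bits by requiring agreement only in pools that both sets meet lightly. The difficulty is that paired sets may overlap.

Take $\mu,\lambda_t,v$ from Lemma 2 and put $b_t=b(\lambda_t)$. For $A\subseteq[n]$, define
$$c(A)=\sum_tc_{\lambda_t}(|A\cap S_t|),\qquad g(A)=\sum_tg_{\lambda_t}(|A\cap S_t|),\qquad\xi(A)=\sum_{x\in A}\big(v(x)-T/\bar d\big)_+.$$
Also let $P(C)=\{t:|C\cap S_t|\ge b_t\}$. For $C\subseteq A$,
$$|P(C)|\le\sum_t\frac{|C\cap S_t|}{b_t}\le4\sum_{x\in C}v(x)\le\frac{4|C|T}{\bar d}+4\xi(A).\tag{4}$$

*Step 1: A large family.* Let $A$ contain each $x$ independently with probability $\mu_x$. The law of $|A\cap S_t|$ is within total variation distance $\max_x\mu_x=o(1)$ of the Poisson law with mean $\lambda_t$ [17]. Lemmas 2 and 3 and Markov's inequality show that
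$$c(A)+2g(A)+12\xi(A)\le0.853T\tag{5}$$
holds with probability bounded away from zero. By Chebyshev's inequality, $\big||A|-\bar d\big|\le d^{2/3}$ with probability $1-o(1)$.

By pigeonholing, some family $\mathcal A$ of probability $\gtrsim1$ satisfies (5), has a common size $m\in[d/2-2d^{2/3},d/2]$, and has a common value $c_0=\lceil c(A)\rceil$. Each member has probability at most $(\max_x\mu_x)^m$, so $|\mathcal A|\gtrsim2^{dL/2}$.

*Step 2: Labels.* A label $y\in\{0,1\}^T$ *fits* $A$ if $y_t\equiv|A\cap S_t|\pmod 2$ whenever $|A\cap S_t|\le b_t$. A label with independent Bernoulli$(1/3)$ entries fits $A$ with probability $2^{-c(A)}$. Hence some list of $2^{c_0}$ labels contains a fitting label for at least half of $\mathcal A$. Restrict $\mathcal A$ to these sets and assign each one a fitting label from the list.

*Step 3: Spread pieces.* We use a weighted version of the greedy decomposition in [18]. A *piece* is specified by a label $y$, a core $C$ and a vector $\sigma\in\{0,1\}^{P(C)}$. It consists of all remaining sets that have label $y$, contain $C$, and have parities $\sigma$ in the pools of $P(C)$. While at least half of $\mathcal A$ remains, remove a piece $\mathcal F$ that maximizes
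$$|\mathcal F|\,\theta^{|C|}\,2^{|P(C)|}.$$

Comparison with the largest piece with empty core gives
$$|\mathcal F|\gtrsim2^{dL/2-c_0-|P(C)|}.$$

The family $\{A\setminus C:A\in\mathcal F\}$ is $\theta$-spread. To see this, take $Z$ disjoint from $C$ and put $\Delta=|P(C\cup Z)|-|P(C)|$. The members of $\mathcal F$ containing $Z$ split into at most $2^\Delta$ pieces with core $C\cup Z$. By maximality, each has size at most $|\mathcal F|\theta^{-|Z|}2^{-\Delta}$.

Choose $j,r$ such that the removed pieces with $|C|=j$ and $|P(C)|=r$ together contain $\gtrsim2^{dL/2}$ sets. By Lemma 4, they yield $\gtrsim2^{dL-c_0-r}$ ordered pairs $(A,B)$ that lie in one piece and intersect exactly in its core $C$.

For each such pair, $K_0=A\triangle B$ is hidden:

- If $t\in P(C)$, then $A$ and $B$ have equal parity in $S_t$, so $|K_0\cap S_t|$ is even.
- If both sets meet $S_t$ in at most $b_t$ points, their common label gives the same conclusion.
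- Otherwise, one of them has at least $b_t+1$ points in $S_t$, and at most $b_t-1$ of these lie in $C$. Thus $|K_0\cap S_t|\ge2$.

A given $K_0$ arises from at most $2^d\binom nj\le2^{jL+O(d)}$ pairs. The number of distinct sets $K_0$, all of size $2m-2j$, is therefore
$$\gtrsim2^{dL-c_0-r-jL}.\tag{6}$$

*Step 4: Replacing the core.* For each $K_0$, fix $A$ and $C$ that produce it. Apply Lemma 5 with $E=\{t:K_0\cap S_t=\emptyset\}$.

For $t\in E\setminus P(C)$, we have $|A\cap S_t|=|C\cap S_t|<b_t$. The parity of $Y$ in $S_t$ is odd with probability $u\le j\lambda_t/\bar d$. Gibbs' inequality bounds the binary entropy of $u$ by $\beta u+\log(1+2^{-\beta})$ for every $\beta$. Take $\beta=6/\lambda_t$; pools with $\lambda_t=0$ contribute no entropy. Allowing one bit for each pool of $P(C)$, we obtain
$$H_0\le r+6jT/\bar d+g(A).$$
Combining this with (4) and (5) gives
$$c_0+r+2H_0\le1+0.853T+24jT/\bar d\le0.853T+jL+o(dL).$$
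So, for each $K_0$, Lemma 5 supplies
$$\gtrsim2^{jL+c_0+r-0.853T}\tag{7}$$
sets $Z$ of size at most $2j$ that meet every pool indexed by $E$ evenly.

The union $K_0\cup Z$ has size at most $d$. It meets the pools indexed by $E$ evenly and every other pool at least twice, so it is hidden. Each union arises from at most $3^d$ pairs $(K_0,Z)$. Multiplying (6) and (7) gives $\gtrsim2^{dL-0.853T}$ hidden sets. ∎

**Proof of Theorem 3.** Suppose a deterministic algorithm catches every live coalition of size at most $d$ within $\tau$ tests. Let $S_1,\dots,S_T$ be its first $T=\lfloor dL/48\rfloor$ pools when all outcomes are negative, padded with empty pools if necessary.

Every hidden coalition that cancels whenever it can produces these $T$ negative outcomes. Distinct coalitions must produce distinct transcripts within $\tau$ tests, since the accused set then equals the coalition. There are thus at most $2^{(\tau-T)_+}$ hidden sets of size at most $d$. Theorem 4 gives
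$$\tau\ge dL+0.147T-o(dL)=\Big(1+\frac{0.147}{48}-o(1)\Big)dL,$$
which exceeds $1.003\,dL$ for large $n$. ∎
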